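\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MTP}{\mathrm{MTP}_2}

\begin{document}
\title{Maximal entanglement of quantum Ising ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider nearest-neighbour Ising ferromagnets on $\mathbb Z^d$ in a unit
transverse field, with arbitrary couplings in $[0,6]$ and arbitrary
longitudinal fields. For $d\ge3$, we prove that the largest possible
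ground-state entanglement entropy of a cube of side $\ell$ has order
\[
\ell^d/\log\ell .
\]
The upper bound holds in every dimension and has a version for every
weighted graph. It comes from a quantitative third law of thermodynamics:
if the total coupling at each spin is bounded above and the transverse
fields are bounded away from zero, then the entropy per spin at inverse
temperature $\beta$ is $O(1/\log\beta)$. This rate is optimal. We assume
neither a spectral gap nor translation invariance. The main tool is a
bound on mutual information in totally positive ($\mathrm{MTP}_2$) Markov
chains.
\end{abstract}

\maketitle

\section{Main results}\label{intro}

Let $X_i,Z_i$ be the Pauli matrices acting on the $i$-th factor of
$(\mathbb C^2)^{\otimes n}$. By a \emph{ferromagnet} we mean a Hamiltonian
\begin{equation}\label{eq:H}
H=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_i h_iX_i-\sum_i g_iZ_i,
\qquad
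J_{ij}=J_{ji}\ge0,\quad h_i>0,\quad g_i\in\mathbb R .
\end{equation}
We work in the basis $e_x$, $x\in\{0,1\}^n$, with $Z_ie_x=(2x_i-1)e_x$.
By the Perron--Frobenius theorem, $H$ has a unique ground state $\psi$,
and its amplitudes are positive.

A nonnegative function $\mu$ on $\{0,1\}^n$ is called $\MTP$, or
log-supermodular, if
\[
\mu(x\wedge y)\,\mu(x\vee y)\ge\mu(x)\mu(y)\qquad\text{for all }x,y .
\]
The amplitudes of $\psi$ have this property; see \S\,\ref{quantum}. Thus
$\psi$ is a positive log-supermodular state in the sense of
Smirnov~\cite{Smirnov}, who bounded sums of two-qubit correlations of such
states in terms of cuts. Here we ask how much entanglement can pass through
one cut.

For $A\subset[n]$, let $\rho_A$ be the restriction of $\psi$ to $A$. With
$S(\rho)=-\tr\rho\log\rho$, set:
\[
S(A)=S(\rho_A),
\qquad
\Cut_J(A)=\sum_{i\in A,\ j\notin A}J_{ij}.
\]
Fix $\Lambda>0$ such that $\sum_{j\ne i}J_{ij}\le\Lambda$ for every $i$,
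and set:
\[
W(A)=\sum_{i\in A}\log\Bigl(e+\frac{\Lambda}{h_i}\Bigr).
\]
When the ratios $\Lambda/h_i$ are bounded, $W(A)$ is comparable to $|A|$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every ferromagnet satisfies
the following.
\begin{enumerate}
\item[(a)] For every $\beta\ge0$, the Gibbs state
$\rho_\beta=e^{-\beta H}/\tr e^{-\beta H}$ has entropy
\[
S(\rho_\beta)\le\frac{C\,W([n])}{\log(2+\beta\Lambda)} .
\]
\item[(b)] For every $A\subset[n]$ with $\Cut_J(A)>0$,
\[
S(A)\le\frac{C\,W(A)}{\log\bigl(2+\Lambda W(A)/\Cut_J(A)\bigr)} .
\]
\end{enumerate}
\end{theorem}

Suppose that the ratios $\Lambda/h_i$ are bounded. Then part (a) is the
third law of thermodynamics, uniformly over graphs, couplings and fields:
the entropy per spin tends to zero with the temperature. Part (b) excludes
a volume law whenever the cut weight is small compared with $\Lambda|A|$.
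Both parts apply to every realization of a disordered model, critical or
not. Conjugating by $X_i$ on a set of sites extends them to unfrustrated
couplings of either sign, with $|J_{ij}|$ in place of $J_{ij}$.

The logarithm in (a) is optimal for a simple reason; see
Remark~\ref{rem:sharp}. The logarithm in (b) is optimal too, even for a
cube in the cubic lattice. Let $S_d(\ell)$ be the supremum of $S(A)$ for
\[
A=\{0,\dots,\ell-1\}^d,
\]
taken over all nearest-neighbour ferromagnets on finite subsets of
$\mathbb Z^d$ containing $A$, with
\[
h_i=1,\qquad 0\le J_{ij}\le6,\qquad g_i\in\mathbb R .
\]

\begin{theorem}\label{thm:lattice}
Let $d\ge3$. There are $c_d,C_d>0$ such that, for all large $\ell$,
\[
c_d\,\frac{\ell^d}{\log\ell}\le S_d(\ell)\le C_d\,\frac{\ell^d}{\log\ell}.
\]
The upper bound also holds for $d=1,2$. The lower bound is attained by
ferromagnets with $|g_i|\le1$ and spectral gap at least $\ell^{-C_d}$.
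\end{theorem}

So, from dimension three on, these ferromagnets can come within one
logarithm of the volume law, and no closer. The examples are inhomogeneous
and finely tuned. We do not determine the order of $S_1(\ell)$ or
$S_2(\ell)$.

Area laws are known under a gap assumption in one dimension~\cite{Hastings}
and in two~\cite{OpenAI}. For the quantum Ising model, Grimmett, Osborne
and Scudo~\cite{GOS} treated the chain in a strong transverse field.
Aizenman and Warzel~\cite{AW} proved
$S(A)\le C|\partial A|\log|\partial A|$ for boxes in every dimension, for
translation-invariant couplings above the critical field. These two proofs
rest on exponential decay of correlations. Masanes~\cite{Masanes},
Brand\~ao and Cramer~\cite{BC}, and Garratt and Abanin~\cite{GA} bound
entanglement in terms of the density of states or the thermal entropy. Our
passage from (a) to (b) is their argument, and (a) supplies the input that
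it needs. For the mathematical formulation of the third law, see Aizenman
and Lieb~\cite{AL}.

For general local Hamiltonians, ground states can obey a volume law already
on a chain~\cite{Irani,GH,VRL}, even with nonnegative
amplitudes~\cite{ZAK}. We know of no earlier bound of the form $o(\ell^d)$
for the whole class above, and of no earlier example in it with nearly
extensive entanglement.

Here is the heuristic behind (a). A configuration that survives for
imaginary time $\beta$ must differ from its competitors in at least
$k\approx\log\beta$ spins. In a ferromagnet the competitors form a
sublattice of $\{0,1\}^n$, and a sublattice with minimum distance $k$ has
at most $2^{n/k}$ elements. In \S\,\ref{chains} we prove an entropic form
of this count. In \S\,\ref{quantum} we deduce Theorem~\ref{thm:main}. The
examples are built in \S\S\,\ref{pairs}--\ref{lattice} by the method of
perturbation gadgets~\cite{KKR,OT}. The idea of encoding a qubit in an
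Ising chain appears in Bravyi and Hastings~\cite{BH}. Our gadgets must keep
every coupling nonnegative, so unwanted interactions have to be suppressed
rather than cancelled.

Three standard facts are used throughout. First, $\MTP$ is preserved by
products, pointwise limits, fixing a coordinate, and summing over a
coordinate~\cite{KR}. Second, increasing functions are positively
correlated under an $\MTP$ law (the FKG inequality~\cite{FKG}). Third, if
one law stochastically dominates another, they have a coupling supported on
$\{y\ge y'\}$~\cite{Strassen}. The letters $c,C$ denote positive absolute
constants, which may change from line to line.

\section{Totally positive Markov chains}\label{chains}

Fix weights $\lambda_1,\dots,\lambda_m\ge0$. For $y\in\{0,1\}^m$, write:
\[
|y|=\sum_i\lambda_iy_i .
\]
Let $D(\cdot\|\cdot)$ denote relative entropy. For Bernoulli laws with
means $p,q\in(0,1)$, we have:
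\begin{equation}\label{eq:D}
D(q\|p)=\int_p^q\frac{q-s}{s(1-s)}\,ds,
\qquad
D(p\|q)=\int_p^q\frac{s-p}{s(1-s)}\,ds .
\end{equation}

In the next two lemmas, $Y\in\{0,1\}^m$ has a strictly positive $\MTP$ law
$\mu$, and $f\colon\{0,1\}^m\to(0,1)$ is increasing. We assume that $f$
varies little over distances up to $k>0$. That is, for some function
$G\ge0$,
\begin{equation}\label{eq:slow}
f(y)-f(y')\le G(y)+G(y')
\qquad\text{whenever } y\ge y'\text{ and } |y|-|y'|\le k .
\end{equation}
For $a\in\mathbb Z$, set:
\[
q_a=\frac{\E[f(Y)e^{a|Y|/k}]}{\E[e^{a|Y|/k}]},
\qquad
p=q_0,
\qquad
\eta=4\E[G(Y)] .
\]
By the FKG inequality, $q_a$ is nondecreasing in $a$. The first lemma says
that a tilt of size $a/k$ moves the mean of $f$ far into its upper tail.

\begin{lemma}\label{tilt}
For every $a\ge1$,
\[
\E[(f-q_a)_+]\le2e^{-a}(q_a-p)+\eta .
\]
\end{lemma}

\begin{proof}
Put $q=q_a$, $\theta=a/k$ and $\nu(y)=e^{\theta|y|}\mu(y)$. The measures
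\[
(f-q)_+\,\nu
\qquad\text{and}\qquad
(q-f)_+\,\nu
\]
have the same mass. If it is zero, there is nothing to prove. The measure
$\nu$ is $\MTP$, the first density is increasing, and the second is
decreasing. By the FKG inequality, the first measure stochastically
dominates the second. Hence they are the marginals of a measure $\pi$ on
pairs $y\ge y'$. On the support of $\pi$ we have $f(y)>q>f(y')$. Also:
\[
\E[(f-q)_+]=\int e^{-\theta|y|}\,d\pi,
\qquad
\E[(q-f)_+]=\int e^{-\theta|y'|}\,d\pi .
\]
We split the first integral into two parts.

If $|y|-|y'|>k$, then $e^{-\theta|y|}\le e^{-a}e^{-\theta|y'|}$. Such pairs
contribute at most $e^{-a}\E[(q-f)_+]$.

For the other pairs, consider the measure
\[
d\pi_1=\frac{e^{-\theta|y|}}{f(y)-f(y')}\,d\pi .
\]
Its density is at most $e^{-\theta|y|}/(f(y)-q)$, and also at most
$e^{-\theta|y'|}/(q-f(y'))$. So both marginals of $\pi_1$ are bounded by
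$\mu$. By \eqref{eq:slow}, these pairs contribute
\[
\int_{|y|-|y'|\le k}\bigl(f(y)-f(y')\bigr)\,d\pi_1\le2\E[G].
\]
Finally, $\E[(q-f)_+]=\E[(f-q)_+]+q-p$. Therefore
\[
(1-e^{-a})\E[(f-q)_+]\le e^{-a}(q-p)+2\E[G],
\]
and $1-e^{-a}\ge1/2$.
\end{proof}

\begin{lemma}\label{entropy}
We have:
\[
\E[D(f(Y)\|p)]\le C\sum_{a\in\mathbb Z}e^{-|a|}D(p\|q_a)+C\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Put $u(s)=\E[(f-s)_+]$ and $v(s)=s(1-s)$. By \eqref{eq:D},
\[
\E\bigl[D(f\|p)\mathbf 1_{f>p}\bigr]=\int_p^1\frac{u(s)}{v(s)}\,ds .
\]
Since $(f-s)_+\le f\cdot(1-s)$, we have $u(s)\le p(1-s)\le v(s)$ for
$s\ge p$. The function $u$ is nonincreasing and $1$-Lipschitz. With
$\delta=q_1-p$, Lemma~\ref{tilt} gives $u\le u_0+\eta$, where
\[
u_0(s)=
\begin{cases}
2\delta, & p\le s<q_1,\\
2e^{-a}(s-p), & q_a\le s<q_{a+1},\ a\ge1,\\
0, & s\ge\sup_aq_a .
\end{cases}
\]
Consequently,
\[
\frac uv\le\min\Bigl\{1,\frac{u_0}v\Bigr\}+\sqrt{\frac\eta v}\,.
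\]
The last term has integral at most $\pi\sqrt\eta$. By \eqref{eq:D}, the
integral of $u_0/v$ over $[q_a,q_{a+1}]$ is at most
$2e^{-a}D(p\|q_{a+1})$ for $a\ge1$.

It remains to bound
\[
I_0=\int_p^{q_1}\min\{1,2\delta/v(s)\}\,ds .
\]
Let $V$ be the maximum of $v$ on $[p,q_1]$. Then
$D(p\|q_1)\ge\delta^2/(2V)$. If $V\le2\delta$, we get
$I_0\le\delta\le4D(p\|q_1)$. If $V>2\delta$, then $v\ge V-\delta\ge V/2$ on
$[p,q_1]$, and we get $I_0\le4\delta^2/V\le8D(p\|q_1)$.

This bounds the contribution of $\{f>p\}$. For $\{f<p\}$, flip all
coordinates of $y$ and replace $f$ by $1-f$. The hypotheses are preserved,
and $q_a$ becomes $1-q_{-a}$.
\end{proof}

We can now prove the classical statement behind Theorem~\ref{thm:main}.
Below, $I(\cdot\,;\cdot)$ is mutual information.

\begin{theorem}\label{thm:chain}
Let $N\ge2$. Let $Y_0\in\{0,1\}^n$ and $Y_1,\dots,Y_N\in\{0,1\}^m$ form a
Markov chain whose joint law is strictly positive and $\MTP$. Suppose that,
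for $1\le t<N$ and all $z$,
\begin{equation}\label{eq:ratio}
\PP(Y_{t+1}=z\mid Y_t=y)\le e^{\lambda_i}\,\PP(Y_{t+1}=z\mid Y_t=y')
\end{equation}
whenever $y$ and $y'$ differ only in coordinate $i$. Then:
\[
I(Y_0;Y_N)\le\frac{C}{\log N}\sum_i\lambda_i+\frac{Cn}{N^{1/8}} .
\]
\end{theorem}

\begin{proof}
Let $k=\frac14\log N$, and write $Y_0=(U_1,\dots,U_n)$. Fix $j$, and
condition on the values of $U_{<j}=(U_1,\dots,U_{j-1})$. The conditional
law of $(U_j,Y_t)$ is $\MTP$. Hence
\[
f_{j,t}(y)=\PP(U_j=1\mid U_{<j},\,Y_t=y)
\]
is increasing in $y$. The conditioning does not change the transition
probabilities in \eqref{eq:ratio}. For $1\le t<N$, set:
\[
\Delta_{j,t}=\bigl|f_{j,t}(Y_t)-f_{j,t+1}(Y_{t+1})\bigr|,
\qquad
G(y)=e^k\E[\Delta_{j,t}\mid U_{<j},\,Y_t=y].
\]
Let $y\ge y'$ and $|y|-|y'|\le k$. For every $z$,
\[
f_{j,t}(y)-f_{j,t}(y')
\le|f_{j,t}(y)-f_{j,t+1}(z)|+|f_{j,t}(y')-f_{j,t+1}(z)| .
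\]
Average over $z$ with the transition probabilities from $y$. By
\eqref{eq:ratio}, these are at most $e^k$ times those from $y'$. This
proves \eqref{eq:slow} for $f_{j,t}$. So Lemma~\ref{entropy} applies to the
conditional law of $Y_t$.

Let $\PP^{a,t}$ be the law with density proportional to $e^{a|Y_t|/k}$ with
respect to $\PP$. The numbers in Lemma~\ref{entropy} are
\[
p=\PP(U_j=1\mid U_{<j}),
\qquad
q_a=\PP^{a,t}(U_j=1\mid U_{<j}).
\]
Average that lemma over $U_{<j}$ and sum over $j$. By the chain rule, the
left side becomes $I(Y_0;Y_t)$. The terms $D(p\|q_a)$ add up to the
relative entropy between the laws of $Y_0$ under $\PP$ and $\PP^{a,t}$.
This is at most
\[
D(\PP\|\PP^{a,t})
=\log\E\bigl[e^{a|Y_t|/k}\bigr]-\frac ak\E|Y_t|
\le\frac{|a|}{k}\sum_i\lambda_i .
\]
By data processing and Jensen's inequality,
\begin{equation}\label{eq:fixed-t}
I(Y_0;Y_N)\le I(Y_0;Y_t)
\le\frac Ck\sum_i\lambda_i
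+Ce^{k/2}\sum_{j=1}^n\bigl(\E[\Delta_{j,t}^2]\bigr)^{1/4}.
\end{equation}
The Markov property gives
$f_{j,t}(Y_t)=\E[U_j\mid U_{<j},Y_t,\dots,Y_N]$. This is a reverse
martingale in $t$ with values in $[0,1]$. Hence:
\[
\sum_{t=1}^{N-1}\E[\Delta_{j,t}^2]\le1 .
\]
Now average \eqref{eq:fixed-t} over $1\le t<N$. By concavity, the last term
becomes at most $CN^{1/8}\,n\,(N-1)^{-1/4}$.
\end{proof}

\section{From classical to quantum entropy}\label{quantum}

Dividing $H$ by $\Lambda$, we may assume that $\Lambda=1$. Let $E_0$ be the
lowest eigenvalue of $H$, and set:
\[
T=e^{-(H-E_0)},
\qquad
\Phi(\beta)=\log\tr T^\beta,
\qquad
\lambda_i=4+\log(1+h_i^{-2}).
\]
Then $\|T\|=1$ and $n\le\sum_i\lambda_i\le6W([n])$. Since all $h_i>0$, the
entries $T(x,y)$ are strictly positive.

\begin{lemma}\label{kernel}
The function $T(x,y)$ is $\MTP$ on $\{0,1\}^{2n}$. If $x$ and $x'$ differ
only in coordinate $i$, then for all $y,y'$,
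\[
\frac{T(x,y)\,T(x',y')}{T(x',y)\,T(x,y')}\le e^{\lambda_i}.
\]
\end{lemma}

\begin{proof}
Write $H=-V-\sum_ih_iX_i$ with $V$ diagonal. By the Trotter formula,
\[
e^{-H}=\lim_{r\to\infty}\Bigl(e^{V/r}\prod_ie^{h_iX_i/r}\Bigr)^r .
\]
The function $e^{V(x)/r}$ is $\MTP$ because $J_{ij}\ge0$. The $2\times2$
kernel of $e^{h_iX_i/r}$ is $\MTP$ because its entries and determinant are
positive. The closure properties of $\MTP$ give the first claim.

Next write
\[
H=H_1+H_2-Z_i\sum_{j\ne i}J_{ij}Z_j,
\qquad
H_1=-h_iX_i-g_iZ_i,
\]
where $H_2$ does not act on qubit $i$. The last term of $H$ is diagonal,
with entries in $[-1,1]$. The matrices $e^{-(H_1+H_2)/r}$ have nonnegative
entries. So the Trotter formula gives, entry by entry,
\[
e^{-1}\,\bigl(e^{-H_1}\otimes e^{-H_2}\bigr)
\le e^{-H}\le
e\,\bigl(e^{-H_1}\otimes e^{-H_2}\bigr).
\]
In the ratio to be estimated, the entries of $e^{-H_2}$ cancel. The
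$2\times2$ matrix $e^{-H_1}$ has determinant $1$. Its off-diagonal entries
equal
\[
b=h_i\,\frac{\sinh R}{R}\ge h_i,
\qquad R=\sqrt{h_i^2+g_i^2}.
\]
Hence the ratio is at most $e^4(1+b^2)/b^2\le e^{\lambda_i}$.
\end{proof}

Since $T^N(x,y)\to\psi(x)\psi(y)$ as $N\to\infty$, the lemma also shows
that $\psi$ is log-supermodular.

\begin{lemma}\label{partition}
For every $\beta\ge0$,
\[
\Phi(\beta)\le\frac{C\,W([n])}{\log(2+\beta)} .
\]
\end{lemma}

\begin{proof}
The function $\Phi$ is nonincreasing, and $\Phi(0)=n\log2$. So it suffices
to treat $\beta=2N+2$ with $N\ge2$ an integer. Let
$\xi_t\in\{0,1\}^n$, $t\in\mathbb Z/(2N+2)\mathbb Z$, have the joint law
\[
e^{-\Phi(\beta)}\prod_tT(\xi_t,\xi_{t+1}).
\]
The opposite layers $\xi_0$ and $\xi_{N+1}$ have joint law
\[
\pi(x,y)=e^{-\Phi(\beta)}\,T^{N+1}(x,y)^2 .
\]
Let $\nu$ be their common marginal. Test $T^{N+1}$ on the square-root state
$\sqrt\nu$. By Jensen's inequality,
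\[
1\ge(\sqrt\nu,T^{N+1}\sqrt\nu)
=e^{\Phi(\beta)/2}\sum_{x,y}\pi(x,y)\sqrt{\frac{\nu(x)\nu(y)}{\pi(x,y)}}
\ge e^{\Phi(\beta)/2}\,e^{-I(\xi_0;\xi_{N+1})/2}.
\]
Thus $\Phi(\beta)\le I(\xi_0;\xi_{N+1})$.

Now fold the circle:
\[
Y_0=\xi_0,
\qquad
Y_t=(\xi_t,\xi_{-t})\quad(1\le t\le N).
\]
The sequence $Y_0,\dots,Y_N,\xi_{N+1}$ is a Markov chain. Its law is
strictly positive and $\MTP$. For $1\le t<N$, the probability of moving
from $(x_1,x_2)$ to $(z_1,z_2)$ is proportional to
\[
T(x_1,z_1)\,T(x_2,z_2)\,T^{2(N-t)}(z_1,z_2).
\]
Flip coordinate $i$ of $x_1$ or of $x_2$, and take the ratio of the two
transition laws. By Lemma~\ref{kernel}, its maximum is at most
$e^{\lambda_i}$ times its minimum. Its minimum is at most $1$. This is
\eqref{eq:ratio}, with each weight $\lambda_i$ used twice. From
Theorem~\ref{thm:chain}:
\[
\Phi(\beta)\le I(\xi_0;\xi_{N+1})\le I(Y_0;Y_N)
\le\frac{C\,W([n])}{\log N}. \qedhere
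\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\Phi$ is convex and nonnegative. Hence:
\[
S(\rho_\beta)=\Phi(\beta)-\beta\Phi'(\beta)\le2\Phi(\beta/2),
\]
and (a) follows from Lemma~\ref{partition}.

For (b), put $\gamma=\Cut_J(A)$. Write $H=H_A+H_{A^c}+V$, where $V$
consists of the couplings across the cut. Then $\|V\|\le\gamma$. Let $E_A$
and $E_{A^c}$ be the ground energies of $H_A$ and $H_{A^c}$. A product
trial state gives $E_0\le E_A+E_{A^c}+\gamma$. Therefore
\[
\tr(\rho_AH_A)\le E_0-E_{A^c}+\gamma\le E_A+2\gamma .
\]
The Hamiltonian $H_A$ is itself a ferromagnet. By the Gibbs variational
principle and Lemma~\ref{partition}, for every $\beta\ge0$,
\[
S(A)\le\beta\tr\bigl(\rho_A(H_A-E_A)\bigr)+\log\tr e^{-\beta(H_A-E_A)}
\le2\beta\gamma+\frac{C\,W(A)}{\log(2+\beta)} .
\]
Let $R=W(A)/\gamma$. Since $\gamma\le|A|$, we have $R\ge1$. Take
$\beta=\sqrt R$. Then $\beta\gamma=W(A)/\sqrt R$, and both terms are at
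most $CW(A)/\log(2+R)$.
\end{proof}

\section{Many pairs from few shared qubits}\label{pairs}

We turn to the lower bound. In this section we build a ferromagnet whose
two halves communicate only through $2m$ qubits, yet share $m^2$ entangled
pairs. We first record a standard consequence of the Schur complement
formula.

\begin{lemma}\label{schur}
Let $H$ be Hermitian, let $P$ be an orthogonal projection, and let $Q=I-P$.
Let $K\ge0$ act on the range of $P$. Suppose that the kernel of $K$ is
spanned by a unit vector $\phi$, and that its other eigenvalues are at
least $\delta>0$. Suppose that $QHQ\ge\Delta\ge\delta$ on the range of $Q$,
and set:
\[
H_{\mathrm{eff}}=PHP-PHQ\,(QHQ)^{-1}QHP .
\]
Assume that, for some $\varepsilon\le1/20$,
\[
\|QHP\|\le\varepsilon\Delta,
\qquad
\|H_{\mathrm{eff}}-K\|\le\varepsilon\delta .
\]
Then $H$ has a unique ground state and gap at least $\delta/2$. Up to a
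phase, the ground state is within $C\sqrt\varepsilon$ of $\phi$.
\end{lemma}

\begin{proof}
Let $M=I+(QHQ)^{-1}QHP$. Then $\|M-I\|\le\varepsilon$, and
\[
H=M^*(H_{\mathrm{eff}}\oplus QHQ)M .
\]
So every unit vector $\chi$ satisfies
\[
(\chi,H\chi)\ge\delta\dist(M\chi,\mathbb C\phi)^2-\varepsilon\delta\|M\chi\|^2 .
\]
The trial vector $M^{-1}\phi$ shows that the lowest eigenvalue is at most
$2\varepsilon\delta$. Hence a ground state $\chi$ has
$\dist(M\chi,\mathbb C\phi)^2\le4\varepsilon$. On the hyperplane
$M\chi\perp\phi$, the energy is at least $(1-\varepsilon)^3\delta$. The
min--max principle gives the gap.
\end{proof}

Our ferromagnet has three kinds of qubits.
\begin{itemize}
\item There are $2m$ \emph{sources}: the rows $r_1,\dots,r_m$ and the
columns $c_1,\dots,c_m$.
\item There are $2m^2$ \emph{gates} $u=(a,b,\pm)$, with $a,b\in[m]$. The
sources of $u$ are $r_a$ and $c_b$. The gates $(a,b,+)$ and $(a,b,-)$ are
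\emph{twins}.
\item Each gate has its own \emph{memory} qubit.
\end{itemize}
Let $\chi_0$ be the ground state of the two-qubit Hamiltonian
\[
-Z\otimes Z-X\otimes I-I\otimes X .
\]
The eigenvalues of this Hamiltonian are $\pm1$ and $\pm\sqrt5$. The state
$\chi_0$ has Schmidt weights $\frac12(1\pm2/\sqrt5)$, so its entanglement
entropy $s_0$ is positive.

\begin{proposition}\label{logical}
For large $m$, there is a ferromagnet $H_m$ on these qubits with the
following properties.
\begin{enumerate}
\item[(i)] The only couplings join a gate to its two sources and to its
memory.
\item[(ii)] All coefficients are at most $m^C$ in absolute value. The
transverse fields and the gap are at least $m^{-C}$. All gates have the
same transverse field.
\item[(iii)] The ground state is within $C/m$ of the product state in which
every source and gate is in the state $e_0$, and every pair of twin
memories is in the state $\chi_0$.
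\end{enumerate}
\end{proposition}

\begin{proof}
Set:
\[
\nu=2m+2m^2,\qquad\gamma=m^{-20},\qquad U=\gamma^{-9}.
\]
Let $w\in\{0,1\}^\nu$ be a configuration of the sources and gates. Let
$x=(x_u)$ be a configuration of the memories. Define the classical energy
\[
\mathcal E(w;x)=\sum_{\text{sources }s}w_s
+\sum_{u=(a,b,\pm)}w_u\bigl[\,2-x_u+U(2-w_{r_a}-w_{c_b})\bigr].
\]
Its quadratic terms have negative coefficients. They give ferromagnetic
couplings as in (i). We have $\mathcal E(0;x)=0$, and $\mathcal E(w;x)\ge1$
for $w\ne0$. Call $w$ \emph{forbidden} if some gate is on while one of its
sources is off. Then $\mathcal E(w;x)\ge U$.

\smallskip\noindent
\emph{Frozen memories.} Fix $x$. Let $e(x)$ be the lowest eigenvalue of
\[
F(x)=\mathcal E(\cdot\,;x)-\gamma B,
\qquad
B=\sum_{\text{sources and gates }v}X_v ,
\]
and let $\phi(x)$ be the positive unit eigenvector. Since $\|B\|=\nu$, the
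gap of $F(x)$ is at least $1/2$, and
$\|\phi(x)-e_{0\cdots0}\|\le C\nu\gamma$. As a function of complex
$\gamma$, the eigenvalue is analytic and bounded by $1/4$ on
$|\gamma|\le1/(4\nu)$. By Cauchy's estimate,
\[
e(x)=\sum_{r=1}^8e^{(r)}(x)\gamma^r+O\bigl((\nu\gamma)^9\bigr).
\]

We use the Rayleigh--Schr\"odinger formula~\cite[Chapter~II, \S2]{Kato}.
Let $R_0$ project onto $e_{0\cdots0}$. For $j\ge1$, let $R_j$ equal
$\mathcal E^{-j}$ on its orthogonal complement and vanish on
$e_{0\cdots0}$. Then $e^{(r)}$ is a linear combination, with universal
coefficients, of the numbers
\[
(e_{0\cdots0},\,BR_{j_1}B\cdots R_{j_{r-1}}B\,e_{0\cdots0}),
\qquad j_1+\dots+j_{r-1}=r-1 .
\]
The term with all $j_i=1$ has coefficient $-1$. Thus $e^{(r)}$ is a sum
over walks
\[
0=w^0,w^1,\dots,w^r=0
\]
that flip one bit at each step. The weight of a walk depends only on the
energies $\mathcal E(w^t;x)$. If the walk does not visit $0$ in between,
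its weight is $-\prod_{0<t<r}\mathcal E(w^t;x)^{-1}$.

Let $r\le8$. A walk through a forbidden configuration has weight $O(1/U)$.
There are at most $\nu^r$ walks of length $r$, and $\nu\gamma\le1$. So
these walks contribute $O(\gamma^9)$ to $e(x)$. Consider the other walks.
\begin{itemize}
\item A walk that turns on at most one gate depends on at most one $x_u$.
Such walks contribute an affine function of $x$.
\item Two distinct gates that are not twins have at least three sources. A
walk that turns on both must flip five bits twice each. It is too long.
\item A walk that turns on two twins $u,u'$ must flip them and their two
sources exactly twice each. It turns on the sources, flips the gates, and
turns off the sources.
\end{itemize}
For given twins, there are $2\cdot6\cdot2$ walks of the last kind. Their
total weight is
\[
-\frac1{(4-x_u)(4-x_{u'})}
-\frac1{6-x_u-x_{u'}}\Bigl(\frac1{4-x_u}+\frac1{4-x_{u'}}\Bigr)^2 .
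\]
On $\{0,1\}^2$, this equals $-\kappa\,x_ux_{u'}$ plus an affine function,
where
\[
\kappa=\frac1{144}+\Bigl(\frac19-\frac{49}{360}+\frac1{24}\Bigr)
=\frac{17}{720}.
\]
Put $\Gamma=\kappa\gamma^8/4$. We have shown that, for some affine function
$\alpha$ and uniformly in $x$,
\begin{equation}\label{eq:BO}
e(x)=\alpha(x)-\Gamma\sum_{\text{twins }\{u,u'\}}(2x_u-1)(2x_{u'}-1)
+O\bigl((\nu\gamma)^9\bigr).
\end{equation}
In particular, $|\alpha|\le1$.

\smallskip\noindent
\emph{Moving memories.} Let $X'_u,Z'_u$ act on the memory of $u$. Up to an
additive constant, define:
\[
H_m=\mathcal E-\gamma B-\alpha-\Gamma\sum_uX'_u .
\]
The term $\alpha$ only changes longitudinal fields, so $H_m$ is a
ferromagnet. Let $P$ project onto the span of the vectors
$\phi(x)\otimes e_x$, and identify this span with the space of the
memories. We apply Lemma~\ref{schur} to
\[
H=H_m+\sqrt5\,m^2\Gamma,
\qquad
K=\Gamma\sum_{\text{twins }\{u,u'\}}
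\bigl(\sqrt5-Z'_uZ'_{u'}-X'_u-X'_{u'}\bigr),
\]
with $\delta=\Gamma$ and $\Delta=1/4$.

Only the last term of $H_m$ fails to commute with $P$. Hence
$\|QHP\|\le2m^2\Gamma$. The gap of $F(x)$ and \eqref{eq:BO} give
$QHQ\ge1/4$. Moreover, $(\phi(x),\phi(x'))=1+O(\nu\gamma)$ for all $x,x'$.
Using \eqref{eq:BO} again,
\[
\|H_{\mathrm{eff}}-K\|
\le C\bigl((\nu\gamma)^9+m^2\Gamma\nu\gamma+m^4\Gamma^2\bigr)
\le Cm^{-2}\,\Gamma .
\]
So the lemma applies with $\varepsilon=Cm^{-2}$. It gives the gap in (ii).
Together with the estimate for $\phi(x)$, it gives (iii).
\end{proof}

\section{On the cubic lattice}\label{lattice}

The ferromagnet $H_m$ has small transverse fields and vertices of large
degree. We remove both features using the open chain
\[
H_{k,J}=-\sum_{j=1}^kX_j-J\sum_{j=1}^{k-1}Z_jZ_{j+1}.
\]
Let $\Omega_0$ be its ground state, and let $L$ be $H_{k,J}$ minus its
ground energy. The parity $X_1\cdots X_k$ commutes with $L$, fixes
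$\Omega_0$, and anticommutes with each $Z_j$.

We quote the Jordan--Wigner solution~\cite{LSM,Pfeuty}. Let
$s_1\le\dots\le s_k$ be the singular values of the $k\times k$ bidiagonal
matrix $M_J$ with $1$ on the diagonal and $-J$ just above it. There are
fermionic annihilation operators $b_l$ and real numbers $\theta_l$ such
that
\begin{equation}\label{eq:JW}
L=\sum_{l=1}^k2s_l\,b_l^*b_l,
\qquad
Z_1=\sum_{l=1}^k\theta_l\,(b_l+b_l^*).
\end{equation}

A \emph{wire} is a chain with $J=1$.

\begin{lemma}\label{wire}
A wire of length $k$ has gap at least $2/k$. For every $j\le k$,
\[
\varrho_j:=(Z_j\Omega_0,\,L^{-1}Z_1\Omega_0)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
The entries of $M_1^{-1}$ are $0$ or $1$. Hence $s_1\ge1/k$.

Let $A_j=X_1\cdots X_{j-1}Z_j$, let $A_{k+1}=0$, and let $B_j=X_jA_j$. The
matrices $B_j$ are real and antisymmetric. A direct calculation gives:
\[
[L,B_j]=2(A_{j+1}-A_j).
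\]
Summing over $j$, and using $B_j\Omega_0\perp\Omega_0$, we get
\[
L^{-1}Z_1\Omega_0=-\frac12\sum_jB_j\Omega_0 .
\]
For $j<k$, the matrix $Z_kB_j$ is antisymmetric and has mean zero in
$\Omega_0$. Also $Z_kB_k=-X_1\cdots X_k$. Hence $\varrho_k=1/2$.

For general $j$, write
\[
\varrho_j=\int_0^\infty(Z_j\Omega_0,e^{-tL}Z_1\Omega_0)\,dt .
\]
By the Trotter formula, the integrand is a limit of two-point functions of
classical ferromagnets in zero field. By Griffiths' second
inequality~\cite{Griffiths}, such functions are nondecreasing in the
couplings. Deleting the bond $\{j,j+1\}$ reduces us to the case $j=k$.
\end{proof}

A \emph{block} with parameter $\tau$ is a chain as in the next lemma. It
behaves like a single qubit in the transverse field $\tau$.

\begin{lemma}\label{block}
For every small $\tau>0$, there are $k\asymp\log(1/\tau)$ and $J\in[3,6]$
such that $s_1=\tau$ and $s_2\ge2$. Set:
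\[
L'=\sum_{l\ge2}2s_l\,b_l^*b_l,
\]
and let $\Pi$ project onto the kernel of $L'$. This kernel is
two-dimensional. It carries Pauli matrices $\bar X,\bar Z$ such that
\[
\Pi L\Pi=\tau(I-\bar X),
\qquad
\Pi Z_1\Pi=\Pi Z_k\Pi=\zeta\bar Z,
\qquad
1/\sqrt2\le\zeta\le1 .
\]
For every $\omega>0$, the operator $\Pi Z_1(L'+\omega)^{-1}Z_1\Pi$ is a
multiple of $\Pi$.
\end{lemma}

\begin{proof}
The matrix $M_J-I$ has singular values $0,J,\dots,J$. So
$s_2,\dots,s_k\in[J-1,J+1]$. Since $\prod_ls_l=\det M_J=1$, we have
$s_1\ge4^{1-k}$ at $J=3$ and $s_1\le5^{1-k}$ at $J=6$. For small $\tau$,
there is an integer $k$ with $5^{1-k}\le\tau\le4^{1-k}$. Then choose $J$ by
continuity.

The kernel of $L'$ is spanned by $\Omega_0$ and the first excited state
$\Omega_1$. All other eigenvalues of $L$ are at least $4$. The unit vector
$Z_1\Omega_0$ is odd, and
\[
(Z_1\Omega_0,LZ_1\Omega_0)=2(\Omega_0,X_1\Omega_0)\le2 .
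\]
Hence $|(\Omega_1,Z_1\Omega_0)|^2\ge1/2$, and $\Omega_1$ is the lowest odd
state. In the joint eigenbasis of the $X_j$, the matrix $L$ has nonpositive
off-diagonal entries and is irreducible in each parity sector. So
$\Omega_0$ and $\Omega_1$ may be taken nonnegative in that basis, and both
are invariant under reversal of the chain. Therefore
\[
\zeta=(\Omega_1,Z_1\Omega_0)=(\Omega_1,Z_k\Omega_0)\ge1/\sqrt2 .
\]
Let $\bar X\Omega_0=\Omega_0$ and $\bar X\Omega_1=-\Omega_1$, and let
$\bar Z$ exchange $\Omega_0$ and $\Omega_1$. This gives the displayed
identities.

For the last claim, use \eqref{eq:JW}. Each $b_l+b_l^*$ is unitary. These
unitaries map the range of $\Pi$ onto mutually orthogonal subspaces. On the
$l$-th subspace, $L'$ equals $0$ if $l=1$ and $2s_l$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
For the upper bound, apply Theorem~\ref{thm:main}(b) with
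\[
\Lambda=12d,
\qquad
W(A)=\ell^d\log(e+12d),
\qquad
\Cut_J(A)\le12d\,\ell^{d-1}.
\]
If the cut weight is zero, then $S(A)=0$.

For the lower bound, let $m=\lfloor\ell/2\rfloor-1$. Denote the
coefficients of $H_m$ by $\bar J_{vv'},\bar h_v,\bar g_v$. Let $t>0$ be
small. We construct a device in $\mathbb Z^3$ whose low-energy Hamiltonian
is close to $t^5H_m$. Each qubit $v$ of $H_m$ is replaced by a block with
parameter $\tau_v=t^5\bar h_v$. Each source also receives a wire.

\smallskip\noindent
\emph{Layout.} All gate blocks have the same length $k$. The wires of the
rows lie at height $0$, and those of the columns at height $k+1$. They
follow these broken lines:
\begin{align*}
r_a&:\quad(0,2a)\to(8m-2a,\,2a)\to(8m-2a,\,8m),\\
c_b&:\quad(2b,0)\to(2b,\,8m-2b)\to(8m,\,8m-2b).
\end{align*}
Wires at the same height are disjoint. The block of a source continues its
wire backwards from the first site, into the region where a coordinate is
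negative. Seen from above, the wires of $r_a$ and $c_b$ cross at
\[
p_+=(2b,\,2a)
\qquad\text{and}\qquad
p_-=(8m-2a,\,8m-2b).
\]
The block of the gate $(a,b,\pm)$ occupies $\{p_\pm\}\times\{1,\dots,k\}$.
Its two ends are adjacent to the two wires. The block of its memory starts
at $(p_\pm+(1,0),1)$, steps to $(p_\pm+(1,1),1)$, and then runs upwards.
Both horizontal coordinates of this last segment are odd, so it meets no
wire and no gate. Thus all chains are disjoint.

\smallskip\noindent
\emph{Couplings.} Let $\zeta_v$ be the number in Lemma~\ref{block} for the
block of $v$. We add the following terms to the Hamiltonians of the chains.
\begin{enumerate}
\item The first site of each source block is coupled to the first site of
its wire, with strength $t^2$.
\item If an end of the gate $u$ is adjacent to site $j$ of the wire of its
source $s$, they are coupled with strength
$t^3\bar J_{su}/(2\zeta_s\zeta_u\varrho_j)$.
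\item The lower end of the gate $u$ is coupled to the first site of its
memory $v$, with strength $t^5\bar J_{uv}/(\zeta_u\zeta_v)$.
\item The first site of each block $v$ gets the longitudinal field
$t^5\bar g_v/\zeta_v$.
\end{enumerate}
All other couplings and longitudinal fields vanish, and every transverse
field equals $1$.

\smallskip\noindent
\emph{The effective Hamiltonian.} Up to a constant, the device has
Hamiltonian
\[
H=H_0+V_1+V_2 .
\]
Here $H_0$ is the sum of the operators $L$ of the wires and $L'$ of the
blocks. The operator $V_1$ consists of the terms (1) and (2). The operator
$V_2$ consists of the terms (3) and (4), and of the operators
$L-L'=2\tau_vb_1^*b_1$ of the blocks. Let $P$ project onto the kernel of
$H_0$, and identify this kernel with the space on which $H_m$ acts. By
Lemmas~\ref{wire} and~\ref{block},
\[
H_0\ge\frac cm\,(I-P),
\qquad
\|V_1\|\le m^Ct^2,
\qquad
\|V_2\|\le m^Ct^5 .
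\]
These constants do not depend on $t$. We have $PV_1P=0$, because each term
of $V_1$ changes the parity of a wire. By Lemma~\ref{block}, $PV_2P$
equals, up to a constant, $t^5H_m$ with the source--gate couplings omitted.

Expand $-PV_1H_0^{-1}V_1P$ over pairs of terms of $V_1$. By parity, a pair
contributes only if both terms touch the same wire. There are three cases.
\begin{itemize}
\item Both terms are of type (1). Decompose over the excited states of the
wire. By the last claim of Lemma~\ref{block}, the result is a constant, of
size at most $m^Ct^4$.
\item One term is of type (1), for the source $s$. The other is of type
(2), for the gate $u$. Each of the two blocks is acted on once, so it stays
in the range of its projection $\Pi$. The two orders together give
\[
-2\cdot t^2\cdot\frac{t^3\bar J_{su}}{2\zeta_s\zeta_u\varrho_j}
\cdot\zeta_s\zeta_u\varrho_j\,\bar Z_s\bar Z_u
=-t^5\bar J_{su}\,\bar Z_s\bar Z_u .
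\]
\item Both terms are of type (2). These pairs have total norm at most
$m^Ct^6$.
\end{itemize}
Let $K$ be $t^5H_m$ minus its ground energy. We have shown that
\[
\bigl\|PV_2P-PV_1H_0^{-1}V_1P-EP-K\bigr\|\le m^Ct^6
\]
for a number $E$ with $|E|\le m^Ct^4$. Replace $H$ by $H-E$, and let
$Q=I-P$. For $t\le m^{-C}$,
\[
QHP=V_1P+O(m^Ct^5),
\qquad
(QHQ)^{-1}=H_0^{-1}Q+O(m^Ct^2).
\]
Consequently,
\[
\|H_{\mathrm{eff}}-K\|\le m^Ct^6 .
\]
The gap of $K$ is at least $\delta=m^{-C}t^5$. So Lemma~\ref{schur} applies
with $\Delta=c/m$ and $\varepsilon=m^Ct$.

Now fix $t=m^{-C'}$, with $C'$ so large that $\varepsilon\le m^{-2}$ and
that all coefficients in (1)--(4) are at most $1$ in absolute value. Then
every block has length $O(\log m)$, and the device has gap at least
$m^{-C}$. By Proposition~\ref{logical}(iii), its ground state is within
$C/m$ of a state that is a product over the wires, the source blocks, the
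gate blocks, and the pairs of twin memory blocks. Each such pair is in the
encoded state $\chi_0$.

\smallskip\noindent
\emph{Entropy.} The device has height $O(\log m)$. Place it so that all its
heights lie in $[0,\ell-1]$. Since $2m+1<\ell<6m$, the memory blocks of the
gates $(a,b,+)$ lie in the cube $A$, and those of the gates $(a,b,-)$ lie
outside. So the product state has entropy at least $s_0m^2$ in $A$.

The device has at most $Cm^2\log m$ sites. By Fannes'
inequality~\cite{Fannes}, two states of $N$ qubits at trace distance
$\epsilon$ have entropies that differ by at most $C(\epsilon N+1)$. Hence
the ground state of the device has entropy in $A$ at least
\[
s_0m^2-Cm\log m\ge s_0m^2/2 .
\]
Finally, stack independent copies of the device along the last $d-2$
coordinates. There is room for $c_d\,\ell^{d-2}/\log\ell$ of them. Leave
the remaining sites of $A$ uncoupled, with $h_i=1$ and $g_i=0$. The
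entropies of the copies add, and the gap is that of one copy.
\end{proof}

\begin{remark}\label{rem:sharp}
Blocks also show that Theorem~\ref{thm:main}(a) is optimal, already on a
line. Let $\beta$ be large and $n\ge C\log\beta$. Place $cn/\log\beta$
uncoupled blocks with parameter $\tau=1/\beta$ on $n$ sites. In the Gibbs
state of one block, the largest eigenvalue is at most $(1+e^{-2})^{-1}$.
Hence $S(\rho_\beta)\ge cn/\log\beta$, while $h_i=1$ and $\Lambda=12$.
\end{remark}

\end{document}
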